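# Dynamic Vector Packing with Worst-Case Migration: The Best Deterministic Ratio over All Dimensions Is $2\sqrt e$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berndt, Dreismann, Grage, Jansen and Knof showed that amortized migration lets online algorithms for many dynamic packing problems approach the ratio of an offline algorithm. Their method repacks the entire instance from time to time. We determine the cost of giving this up for $d$-dimensional Vector Packing. For all $d$ and $\epsilon>0$ we give a deterministic algorithm, with unrestricted running time, that handles arrivals and departures and has asymptotic competitive ratio $2\sqrt e+\epsilon\approx 3.297+\epsilon$. Its *worst-case* migration factor depends only on $d$ and $\epsilon$. The constant is tight: for every smaller ratio there is a dimension in which no deterministic algorithm with bounded worst-case migration achieves it, even without departures. For fixed $d\ge3$, we obtain the ratio $\ln d+\ln\ln d+O(1)$ in polynomial time, again with bounded worst-case migration.

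## 1 Introduction

A packing that is maintained while items come and go has to be repaired occasionally. The migration model of Sanders, Sivadasan and Skutella [16] ties each repair to its cause: an update of size $s$ may relocate items of total size $\mu s$, where $\mu$ is the *migration factor*. In the original *worst-case* model this applies to each single update. In the *amortized* model, unused budget can be saved.

Berndt *et al.* [7] gave a general framework for the amortized model. It saves budget until it can replace the whole packing by an offline solution. For Vector Packing, the standard model for placing jobs with $d$ resource demands on servers, it gives the ratio $\ln(d+1)+0.807+\epsilon$ with the algorithm of [5], and $1+\epsilon$ with an exact solver. However, a single tiny job may cause every other job to move.

What remains if this is forbidden? Two obstacles appear. First, a new packing must be installed gradually, while the old one still occupies bins. Second, small items can never move large ones, so items of rapidly decreasing size must be packed in a purely online fashion. Without migration, the best ratio for Vector Packing is almost linear in $d$, and one might expect the same here. We show that the two obstacles together cost only a constant factor, and we find this constant.

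### 1.1 Related Works

- **Worst-case migration.** Epstein and Levin obtained the ratio $1+\epsilon$ without departures for Bin Packing [10] and Hypercube Packing [11]. Berndt, Jansen and Klein [8] handled Bin Packing with departures. For Strip Packing, Jansen *et al.* [14] proved a lower bound of $4/3$ with items that are too small to move their predecessors. We also use this device. The amortized framework of [7] extends an algorithm of Feldkord *et al.* [12].
- **Vector Packing.** Without departures, First Fit has ratio $d+0.7$ [13]. Algorithms without migration have ratio $\Omega(d/\log^2 d)$ [2, 4]. Offline, Sandeep [15] proved an $\Omega(\log d)$ hardness bound for the asymptotic ratio in large fixed dimension. We know of no earlier algorithm for general vectors with ratio $o(d)$ and bounded worst-case migration.
- **Small vectors.** Azar *et al.* [1] pack sufficiently small arriving vectors with ratio $e+\epsilon$, and $e$ is optimal as $d\to\infty$ [3]. Our rule for active items and the second half of our lower bound adapt these ideas, which are related to online bidding [9].
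- **Gradual replacement.** Solomon and Uzrad [17] obtain worst-case recourse for Set Cover at the loss of a factor $2+\epsilon$. Lemma 10 is the same argument for bins. Expanders were used against algorithms with few changes per step by de Berg *et al.* [6]. Encoding an equation by two opposite coordinates goes back at least to Woeginger [18].

### 1.2 Our Results

All ratios are asymptotic and all algorithms are deterministic.

**Theorem 1.**

(a) *For all $d\ge1$ and $\epsilon>0$, dynamic $d$-dimensional Vector Packing has a $(2\sqrt e+\epsilon)$-competitive algorithm, of unrestricted running time, whose worst-case migration factor depends only on $d$ and $\epsilon$.*

(b) *For every $c<2\sqrt e$ there is a $d$ for which no algorithm with bounded worst-case migration factor is $c$-competitive. This holds for unrestricted running time and without departures.*

**Theorem 2.** *For every fixed $d\ge3$, dynamic $d$-dimensional Vector Packing has a polynomial-time algorithm with bounded worst-case migration factor and ratio $\ln d+\ln\ln d+C$, where $C$ is an absolute constant.*

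Theorem 2 removes the amortization from the Vector Packing result of [7] and keeps the leading term of its ratio. By [15], the order $\log d$ is optimal unless $\mathrm P=\mathrm{NP}$. Our migration factors are independent of the instance, but they are far larger than the amortized factors in [7], and we do not optimize them. Theorem 1 determines the supremum over all dimensions, not the best ratio for a given $d$.

Both algorithms come from one framework. It turns a ratio $D\ge 2$ for large items into the ratio $De^{1/D}+\epsilon$ for all items. Most of the work goes into keeping the migration bounded when small items of unboundedly many different magnitudes arrive and depart.

## 2 Worst-Case Migration: A Framework

### 2.1 Preliminaries

An *item* is a nonzero vector $x\in(\mathbb Q\cap[0,1])^d$. Its *volume* is $v(x)=\|x\|_1$. (In [7] this is divided by $d$, which does not affect migration factors.) For a set $X$ of items let
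$$v(X)=\sum_{x\in X}v(x),\qquad \operatorname{load}(X)=\Big\|\sum_{x\in X}x\Big\|_\infty .$$
A bin holds a set of load at most $1$, and $\mathrm{OPT}$ is the least number of bins for the items currently present. The load is monotone and subadditive, it is a lower bound on $\mathrm{OPT}$, and $\operatorname{load}(X)\le v(X)\le d\operatorname{load}(X)$.

An *update* is the arrival or departure of an item $y$, and its volume is $v(y)$. An algorithm has *worst-case migration factor* $\mu$ if, in each update, the other items that change their bin have total volume at most $\mu v(y)$. It is *$c$-competitive* if it always has at most $c\cdot\mathrm{OPT}+a$ nonempty bins, with $a$ independent of the instance. Running times refer to the length of the input read so far.

We use one earlier algorithm. By [8], applied with a fixed accuracy, dynamic one-dimensional Bin Packing has a polynomial-time $2$-competitive algorithm with constant worst-case migration factor. Applied to the volumes, it maintains a packing of any dynamic set $X$ of items of volume at most $1$ in at most $4v(X)+C$ bins. We call this structure a *heap*.

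The letter $C$ denotes absolute constants. In Sections 2 and 3, $O(\cdot)$ hides constants that depend on $d$, $D$ and $\epsilon$.

### 2.2 The General Framework

**Theorem 3.** *Fix $d$ and a rational $D\ge2$. Suppose that for every $\delta>0$, dynamic Vector Packing with items of volume at least $\delta$ has a $D$-competitive algorithm with bounded worst-case migration factor. Then for every $\epsilon>0$, the general dynamic problem has a $(De^{1/D}+\epsilon)$-competitive algorithm with bounded worst-case migration factor. Polynomial running time is preserved.*

It suffices to obtain the ratio $(1+C\epsilon)De^{1/D}$ for rational $\epsilon\le1/100$. Put
$$K=\lceil (d+1)/\epsilon\rceil,\qquad R=K^K,\qquad \delta=\frac{\epsilon}{8(K+1)^d}.$$
An item is *small* if its volume is below $\delta$, and *large* otherwise.

**Types.** For a small item $x$ with $2^{-j-1}<v(x)\le2^{-j}$, round each entry up to a multiple of $2^{-j}/K$. Each entry grows by at most $2v(x)/K$, so all volumes and loads grow by a factor of at most $1+2\epsilon$. The rounded vector is the *type* of $x$, and we work with it from now on. Each $j$ contributes at most $(K+1)^d$ types, each of volume at most $2^{1-j}$. Hence the volumes of *all* types sum to at most $\epsilon$.

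We add a coordinate $d+1$ and one more type, the *dummy*, with entry $\epsilon$ in this coordinate and $0$ elsewhere. Dummies will account for the bins of the large items. They count in volumes and loads but are never packed. In each coordinate the entries of all types sum to at most $\epsilon$, and $v(X)/K\le\epsilon\operatorname{load}(X)$ for every $X$.

**The list.** Number the items of each type $1,2,\dots$. When an item departs, the highest-numbered item of its type takes over its place and identity, at migration factor at most $2$. We may thus assume that only the highest number of a type arrives or departs.

The *key* of an item consists of its type and its number. An arrival with a previously used key counts as a new item. Order the types from left to right by decreasing volume, with the dummy first, and order the keys of one type by number. We call this a *list instance*. If $y$ is updated, then no item to its right has larger volume, and no dummy lies to its right.

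Section 3 proves the following.

**Proposition 4.** *Let $K^2\le B_0\le K^{K+1}$ and $B_i=R^iB_0$. There is a polynomial-time algorithm for list instances with worst-case migration factor $O(1)$ and the following guarantee. If $X$ is the current item set, $L$ the volume of its dummies and $S$ the number of bins used, then*
$$S+DL\le CD\,(v(X)+B_0).$$
*If moreover $KB_i\le v(X)\le B_{i+1}/K$ for some $i\ge 0$, then*
$$S+DL\le(1+C\epsilon)De^{1/D}\operatorname{load}(X).$$

### Combining the Algorithms

*Proof of Theorem 3.* Pack the large items separately with the given algorithm. When it uses $\ell$ bins, keep $\lceil \ell/(D\epsilon)\rceil$ dummies. A large update moves a bounded number of large items, so it changes the number of dummies by a bounded amount. Let $X$ consist of the small items and the dummies. Then $\ell\le DL$, and $\operatorname{load}(X)$ is at most $(1+2\epsilon)\mathrm{OPT}$ plus a constant.

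For $m=0,\dots,K-1$, let $X_m$ contain the items whose number is $m$ modulo $K$. After renumbering, $X_m$ is a list instance. Pack it by Proposition 4 with $B_0=K^{m+2}$. The worst-case migration factor of the whole algorithm is bounded, and
$$\operatorname{load}(X_m)\le\operatorname{load}(X)/K+\epsilon,\qquad |v(X_m)-v(X)/K|\le2\epsilon .$$

If $v(X)$ is below a suitable constant, only $O(1)$ bins are used. Otherwise the numbers $\log_Kv(X_m)$ lie in an interval of length less than $1$. The second bound of Proposition 4 applies to $X_m$ unless $\log_K v(X_m)$ is within distance less than $1$ of an integer congruent to $m+2$ modulo $K$. So it applies to all but at most three copies. By the first bound, these contribute at most $CD\epsilon\operatorname{load}(X)+O(1)$. Summing over $m$, the total number of bins, including the $\ell$ bins of the large items, is at most $(1+C\epsilon)De^{1/D}\operatorname{load}(X)+O(1)$. ∎

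## 3 Small Vectors

The adversary may delete a suffix of the list without giving us a chance to move the rest, so every prefix must be packed well. This can be achieved by placing each item according to the load on its left. But an update at the left end changes this load at about $\log\mathrm{OPT}$ scales, and we can pay for only a constant number of them.

We therefore cut the list into zones of geometrically growing volume. An update is handled at once in its own zone (Section 3.1), and the zone boundaries are adjusted with some delay. A virtual structure, the guide, prepares groups of items that can pass through many zones without being moved (Section 3.2). We then show that the remaining work always finishes in time (Section 3.3).

### 3.1 Zones

A *cut* splits the keys into a left and a right part. Its *depth* is the volume of the present items on its left. The cut $\infty$ has all keys on its left. We maintain cuts $b_0,b_1,\dots$ from left to right, where $b_0$ is left of all keys and the others start at $\infty$. The *zone* $Z_i$ consists of the items between $b_i$ and $b_{i+1}$. Section 3.3 ensures, for $i\ge1$,
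$$\operatorname{depth}(b_i)\le13B_i,\qquad \operatorname{depth}(b_i)\ge B_i/2\ \text{ unless } b_i=\infty. \tag{1}$$

**Containers.** A *container* of capacity $a\ge K$ consists of $\lceil a/(1-\epsilon)\rceil\le(1+3\epsilon)a$ bins. For each type, we keep the numbers of items in these bins within $1$ of each other. An insertion needs no move, and a removal needs at most one move of an item of the same type. If the content has load at most $a$, every bin has load at most $(1-\epsilon)+\epsilon=1$.

A prefix $P_i$ of $Z_i$ is *passive*, and the other items of $Z_i$ are *active*.

**Active items.** Let $q=1+1/(DK)$. For $x\in Z_i$, let $Y_x$ be the prefix of $Z_i$ ending with $x$, and put
$$V(x)=B_i+\operatorname{load}(Y_x)+v(Y_x)/K.$$
For every $k$ with $q^k\ge B_i$, the zone has a container $k$ of capacity $q^k/K$. An active item $x$ with number $n$ lies in the container with the least $k\equiv n\pmod K$ such that $q^k\ge V(x)$.

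The content of container $k$ belongs to one residue class within a prefix of load at most $q^k-B_i$. The numbers of each type are consecutive in this prefix. So the content has load at most $(q^k-B_i)/K+\epsilon\le q^k/K$, and it fits.

**Passive items.** A *piece* is a fixed set of present or former items, of load at least $K$. It owns a container whose capacity is its load. Every item holds a *ticket*, which names either the heap or a piece containing the item. Dummies and newly arrived items hold heap tickets. A passive item lies where its ticket says. The heap and the pieces are shared by all zones. Thus an item that changes its zone, stays passive and keeps its ticket does not move.

For a set $Y$, let $\kappa(Y)$ be the total load of the distinct pieces named in $Y$, plus $2D$ times the volume of the items of $Y$ with heap tickets. Let $\theta=1000D$. For a prefix $P$ of $Z_i$ define
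$$\Phi_i(P)=\frac{v(P)}R+\max_{Y\text{ prefix of }P}\Big(\kappa(Y)-D\operatorname{load}(Y)-\frac{\theta\, v(Y)^2}{B_{i+1}}\Big),$$
where $Y$ may be empty. Removing the last item $x$ of $P$ lowers $\Phi_i$ by at least $v(x)/R$. At times, some pieces will be *waived* in $Z_i$, which means that they are left out of $\kappa$. We will ensure that, even when all pieces are counted,
$$\Phi_i(P_i)\le(\theta+20)B_i. \tag{2}$$

**Changing a zone.** An item that enters $Z_i$ is declared passive if all its predecessors in $Z_i$ are passive, and active otherwise. After an item has entered or left, we repeatedly make the last passive item active, as long as $\Phi_i(P_i)$ exceeds both $\theta B_i$ and its value before the change. Then all active items are brought to their correct containers.

**Lemma 5.** *Suppose that $y$ leaves $Z_i$, or enters it as its last item, with a heap ticket, or with a ticket for a waived piece. Then this change moves volume $O(v(y))$.*

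*Proof.* Only $y$ and items right of $y$ can be activated, since the passive items left of $y$ form a prefix of the old $P_i$. If $y$ enters as the last item, only $y$ can be activated. In the other cases $\Phi_i(P_i)$ rises by $O(v(y))$, using $v(Z_i)\le13B_{i+1}$ for the quadratic term. Activating $x$ lowers it by at least $v(x)/R$, and $v(x)\le v(y)$. So the activated volume is $O(v(y))$.

The value $V(x)$ changes only for $x$ right of $y$, and by at most $2v(y)$. An active item needs a new container only if its value passes one of the $O(1)$ relevant powers of $q$. From the predecessor of $x$ to $x$, the value grows by at least $v(x)/K$. So each power is passed by items of total volume at most $(4K+1)v(y)$. Finally, relocating an item $x$ causes moves of volume $O(v(x))$ inside the containers or the heap. ∎

Let $L_i$ be the dummy volume of $Z_i$. Let $s_i$ be the total capacity of the containers that hold items of $Z_i$, plus four times the volume that $Z_i$ stores in the heap.

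**Lemma 6.** *If (2) holds, then*
$$s_i+DL_i\le(1+C\epsilon)De^{1/D}\operatorname{load}(Z_i)+CD\big(B_i+v(Z_i)^2/B_{i+1}\big).$$

*Proof.* Put $V^-=\max\{\operatorname{load}(P_i),L_i\}$ and $V^+=B_i+(1+\epsilon)\operatorname{load}(Z_i)$. Consider the contribution of the passive items to $s_i$, plus $DL_i$. If $P_i$ contains only dummies, this equals $DL_i$. Otherwise $P_i$ contains all dummies of $Z_i$, and it is at most $\kappa(P_i)$, because $2D\ge4$. By (2), in both cases it is at most
$$DV^-+(\theta+20)B_i+\theta v(Z_i)^2/B_{i+1}.$$
Every active item $x$ that is not a dummy has $V^-\le V(x)\le V^+$. Its container $k$ thus satisfies $V^-\le q^k\le q^KV^+$. These containers have total capacity at most
$$\frac{q^{K+1}V^+-V^-}{K(q-1)}\le qDe^{1/D}V^+-DV^- .$$
Adding the two bounds proves the lemma. ∎

### 3.2 The Guide

The guide moves no items. It only proposes cuts and tickets.

**Blocks.** A *block of level $0$* is a fixed set of items of volume between $B_0$ and $2B_0$. A *block of level $i\ge1$* is the union of $R$ disjoint blocks of level $i-1$, its *children*. Its volume lies between $B_i$ and $2B_i$. Departed items remain members of their blocks.

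Each block $Q$ is partitioned into pieces, whose total load is its *price* $\pi(Q)$. A block of level $0$ is a single piece. A block $Q$ of level $i\ge1$ is *transparent* if the prices of its children sum to at most $\operatorname{load}(Q)+B_{i-1}$. It then inherits their pieces. Otherwise it is *opaque* and is a single piece. All pieces have load at least $B_0/(d+1)\ge K$.

Let $\omega(Q)$ be the sum of $B_{j-1}$ over all opaque blocks among $Q$ and its descendants, where $j$ is the level of the opaque block. Induction on the level gives
$$\pi(Q)+\omega(Q)\le v(Q). \tag{3}$$
Now let $Q$ be transparent of level $i$, and let $A$ be the union of some of its children. The other children have total price at least $\operatorname{load}(Q)-\operatorname{load}(A)$. Hence
$$\text{the children in $A$ have total price at most }\operatorname{load}(A)+B_{i-1}. \tag{4}$$

**Ranges.** The guide has its own cuts $g_0=b_0,g_1,g_2,\dots$, where $g_i$ starts at $\infty$ for $i\ge1$. *Range $i$* consists of the keys between $g_i$ and $g_{i+1}$. It holds a sequence of blocks of level $i$ whose keys lie in the range, each block entirely left of the next. Its *backlog* consists of its present items that are in no block and the departed items in its blocks. The *guide ticket* of a present item names the piece of its block that contains it. For dummies and backlog items it names the heap.

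Whenever the backlog of range $i$ has volume above $3B_i$, we *reset* the range. We discard its blocks, greedily cut its present items into blocks of level $0$, and group these into as many blocks of level $i$ as possible. This leaves a backlog below $2B_i$.

After an update and a possible reset, we apply the following rules for $i=1,2,\dots$. An application is called a *tick* of $g_i$, and it is followed by any resets that are due.

- **Push.** If $\operatorname{depth}(g_i)>12B_i$, merge the last $R$ blocks of range $i-1$ into a block of level $i$. Move $g_i$ directly left of this block.
- **Pull.** If $g_i\ne\infty$ and $\operatorname{depth}(g_i)<B_i$, move $g_i$ directly right of the first block of range $i$ and split this block into its children. Repeat until the depth is at least $2B_i$. If the blocks run out earlier, set $g_i=\infty$.

The following facts are immediate from the bounds on backlogs and block volumes, since $R\ge200$. A push always finds $R$ blocks. It carries present volume between $0.9B_i$ and $3B_i$ across $g_i$, and it leaves the depth in $[9B_i,11.2B_i]$. A pull splits at most five blocks and leaves the depth at most $7B_i$. It can run out of blocks only if $g_{i+1}=\infty$, and otherwise it carries volume at least $B_i$. In particular,
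$$\text{between two ticks of $g_i$, updates change its depth by at least }0.8B_i. \tag{5}$$

An *incident of order $i$* is one of the following events:

- (a) Range $i$ is reset.
- (b) The total volume of all updates so far in range $i$ reaches or passes a new multiple of $B_i$.
- (c) A tick of $g_i$ reverses the direction of its previous tick, or sets $g_i=\infty$.
- (d) A tick of $g_i$ forms or splits an opaque block.

The point of the next lemma is that its bound has no factor $k$.

**Lemma 7.** *Fix $k\ge1$ and a time interval. Let $U$ be the volume of the updates left of $g_k$ in this interval, and $n_i$ the number of incidents of order $i$. Then $\sum_{i<k}n_iB_i=O(U+B_k)$.*

*Proof.* For type (b) this is clear.

*Type (a).* By (5), $g_k$ ticks $O(1+U/B_k)$ times. The total backlog of the ranges below $k$ starts at $O(B_k)$. It grows by at most $U$ through updates and by at most $3B_k$ per tick of $g_k$. A reset of range $i$ lowers it by at least $B_i$.

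*Type (c).* Let $F_i$ be the present volume carried across $g_i$, with $F_0=0$, and let $U_i$ be the volume of the updates in range $i$. Group the ticks of $g_i$ into maximal runs of equal direction, and let $r_i$ be the number of runs after the first. Divide the time interval at the ends of the runs.

Consider the part belonging to a run that carries volume $f$. Let $\Delta$ be the net volume inserted left of $g_i$ in this part. A push leaves the depth at least $9B_i$ and a pull leaves it at most $7B_i$. So $|\Delta|\ge f+2B_i$, except for the first run, where $|\Delta|\ge f-13B_i$. On the other hand, the depth of $g_{i-1}$ stays in $[0,13B_{i-1}]$. So $|\Delta|$ is at most $13B_{i-1}\le B_i$ plus this part's share of $U_{i-1}+F_{i-1}$. Summing over the runs gives
$$F_i+r_iB_i\le F_{i-1}+U_{i-1}+14B_i .$$
This telescopes to $\sum_{i<k}r_iB_i=O(U+B_k)$. There are at most $2(r_i+1)$ incidents of type (c) and order $i$.

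*Type (d).* Call a block of a range *falling* if it entered the range by a pull, and *rising* otherwise. Give a falling block $Q$ the potential $\omega(Q)$ and a rising block the potential $\pi(Q)$, and sum over the ranges below $k$. By (3), the sum starts at $O(B_k)$. A tick of $g_k$ adds $O(B_k)$, and a reset of range $i$ adds $O(B_i)$.

Consider a tick of $g_i$ with $i<k$. Merging rising blocks, or splitting a falling block, does not raise the potential. If the block of level $i$ is opaque, the potential drops by at least $B_{i-1}$. If the tick uses blocks of the other kind, we first relabel them, which by (3) adds at most their volume.

A rising block that is split was already in range $i$ at the latest of three moments: the start of the interval, the last reset of range $i$, and the end of the last run of pushes of $g_i$. A falling block that is merged was already in range $i-1$ at the later of the start and the end of the last run of pulls of $g_i$. At any moment these two ranges hold blocks of volume $O(B_i)$. By the bounds for types (a) and (c), all relabelings together add $O(U+B_k)$. The potential is nonnegative, so the bound for type (d) follows. ∎

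### 3.3 Moving the Cuts

The cut $b_i$ follows $g_i$ by means of *jobs of level $i$*. A job starts whenever none of this level is running and $g_i$ has ticked since the last start (or since the beginning). It records the current $g_i$ as its *target*, and it records the guide tickets of the items between the target and $b_i$. It is a *push job* if the target is left of $b_i$, and a *pull job* otherwise. It has three phases.

1. Move $b_i$ to the target, one item at a time. Each item leaves its zone and enters the adjacent one with its recorded ticket, or with a heap ticket if none was recorded.
   - A push job waives the recorded pieces in $Z_i$ during this phase.
   - A pull job ends the phase early as soon as $\operatorname{depth}(b_i)>12B_i$. It continues past the target as long as $\operatorname{depth}(b_i)<B_i$, ending with $b_i=\infty$ if it runs out of items.
2. While $\Phi_i(P_i)>\theta B_i$, make the last passive item of $Z_i$ active.
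3. While the first active item of $Z_i$ can be made passive with $\Phi_i(P_i)\le\theta B_i$, do so. Stop once volume $50B_{i+1}$ has been treated.

A *step* treats one item $x$. By Lemma 5 it moves volume $O(v(x))$. Bookkeeping, such as ending a phase or moving a cut over unused keys, is done immediately.

Let $\mu$ be a constant chosen below. The constants in $O(\cdot)$ do not depend on $\mu$. An update of $y$ is handled in three stages.

- **(A)** Insert $y$ into its zone or remove it. If $y$ was inserted between the target and the cut of a push job, perform steps of that job until volume at least $v(y)$ has crossed.
- **(B)** Update the guide.
- **(C)** Call a job *eligible* if its next step treats an item that is not left of $y$. While some job is eligible and this stage has moved volume less than $\mu v(y)$, perform a step of the eligible job of lowest level.

Every step in (A) and (C) treats an item of volume at most $v(y)$. So the update moves volume at most $(\mu+O(1))v(y)$. Stage (A) ensures that no update increases the volume between the target and the cut of a push job.

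The *anchor* of a job is its target if it is a push job, and $b_i$ if it is a pull job. All its remaining steps treat items right of the anchor. Its *delay* is the volume of the updates left of its anchor since it started. We will prove the condition
$$\text{every job of level $i$ has delay at most }B_i/8\qquad(i\ge1). \tag{6}$$
We first derive three consequences that hold as long as (6) does.

*The depths.* A finite target starts with depth in $[B_i,12B_i]$. By the rules of phase 1, a job therefore ends with $\operatorname{depth}(b_i)\le12B_i+B_i/8+1$, and with $\operatorname{depth}(b_i)\ge7B_i/8$ unless $b_i=\infty$. A pull job misses its target only if $g_i$ ticks again, so $b_i=g_i$ after any update that leaves no job of level $i$ running.

During a push job, $\operatorname{depth}(b_i)$ is at least the depth of the target and grows by at most the delay plus $1$. During a pull job, it is at most $12B_i+B_i/8+1$ and falls by at most the delay. This proves (1), which keeps the cuts in order. It also shows that anchors have depth at least $B_i/2$. Hence
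$$\text{every update left of $g_{i-1}$ is left of the anchor of a running job of level $i$.} \tag{7}$$

*The potential.* The items recorded by a push job form a prefix of range $i$ of volume at most $13B_i$. Their blocks have volume at most $13B_i+3B_i+2B_i$. So the waived pieces have total load at most $20B_i$. Outside phase 2 we have $\Phi_i(P_i)\le\theta B_i$, with waived pieces left out. During phase 2 the value does not grow. This proves (2).

*The work.* In stage (C), a job treats volume at most $13B_i$ in phase 1, at most $20B_{i+1}+1$ in phase 2, and at most $50B_{i+1}+1$ in phase 3. So over its lifetime it moves volume $O(B_i)$ in stage (C).

**Lemma 8.** *Let $i\ge3$, and let $I$ be a time interval without incidents of the orders $i-2,\dots,i+1$. Suppose that (6) holds up to the end of $I$. Then all but $O(1)$ of the jobs of level $i$ that run during $I$ move no item.*

*Proof.* **The zones follow the guide.** Let $k\in\{i-1,i,i+1\}$. The updates in range $k-1$ have volume less than $B_{k-1}$ during $I$. By (5), updates of volume more than $0.7B_k$ occur left of $g_{k-1}$ between two ticks of $g_k$. By (6) and (7), this suffices to finish two jobs of level $k$. From the second tick on, each tick of $g_k$ therefore starts a job at once. This job moves $b_k$ exactly from the old to the new position of $g_k$, and it ends before the next tick.

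Each of $g_{i-1},g_i,g_{i+1}$ keeps its direction during $I$. The ranges and zones $i-1$ and $i$ have volume $O(B_i)$ and receive updates of volume $O(B_i)$. So in any part of $I$, the signed volumes carried across the three cuts differ by $O(B_i)$. We may assume that $g_i$ ticks more than a large constant number of times. Then all three cuts move in the same direction, and these ranges and zones are first-in-first-out queues whose content is replaced within $O(1)$ ticks of $g_i$.

Discard the first and last $O(1)$ ticks of $g_i$. In the remaining interval $I'$, the following holds for $k\in\{i-1,i\}$.

- Each item of $Z_k$ either entered through one of the jobs just described, or arrived in $Z_k$ during $I$. In the first case it holds the guide ticket that it has, or had, in range $k$. In the second case its ticket and its guide ticket both name the heap, as there are no resets.
- Each block of range $k$ is a child of a block that is formed or split at $g_{k+1}$ during $I$. This parent is transparent.

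**The whole zone may be passive.** We claim that $\Phi_k(Z_k)\le\theta B_k$ throughout $I'$. Let $Y$ be a prefix of $Z_k$. The pieces named in $Z_k$ belong to blocks that are in range $k$ or left it at the last tick of $g_k$ or $g_{k+1}$. These blocks have volume at most $16B_{k+1}$. So $\kappa(Y)\le(16+26D)B_{k+1}$. If $v(Y)>B_{k+1}/2$, this is less than $\theta v(Y)^2/B_{k+1}$.

Now let $v(Y)\le B_{k+1}/2$. Then $Y$ lies left of $g_{k+1}$. Its items left of $g_k$ have volume at most $13B_k$ and name pieces of at most five blocks of level $k$. They contribute at most $(10+26D)B_k$ to $\kappa(Y)$.

The other items of $Y$ form an interval $Y'$ of range $k$. Consider the blocks from the first to the last one that meets $Y'$. Their members outside $Y'$ have volume at most $7B_k$, counting the backlog and the two end blocks. So there are fewer than $R$ of these blocks, and they have at most two parents. By (4), their total price is at most $2(\operatorname{load}(Y)+8B_k)$.

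Heap tickets in $Y'$ belong to backlog items, of volume at most $3B_k$, and to dummies. Just before a tick of any cut, no dummy lies right of that cut, since the update that causes the tick lies on its left. So the dummies in range $k$ crossed at the last tick of $g_k$ or arrived afterwards, and they have volume at most $4B_k$. Altogether, using $D\ge2$,
$$\kappa(Y)\le2\operatorname{load}(Y)+(26+40D)B_k\le D\operatorname{load}(Y)+53DB_k .$$
Since $v(Z_k)/R\le13B_k$, the claim follows.

**The whole zone becomes passive.** By the claim, no passive item of $Z_k$ is activated by the rules of that zone during $I'$. Consider the first job of level $k$ that starts in $I'$. It runs between two ticks of $g_k$. In this period updates change the depth of $g_{k+1}$ by at most $14B_k$, so $g_{k+1}$ ticks at most once. Thus at most two jobs of level $k+1$ overlap with it.

The items that belong to $Z_k$ at some time during its phase 3 therefore have volume at most $(13+2\cdot13+2)B_{k+1}<50B_{k+1}$. The three terms count the initial content, those two jobs, and arrivals. Hence phase 3 makes all of $Z_k$ passive, and it stays so during $I'$.

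After $O(1)$ jobs of level $i$, both $Z_{i-1}$ and $Z_i$ are thus entirely passive. The blocks formed or split at $g_i$ are transparent, so the items crossing $b_i$ keep their tickets. The later jobs of level $i$ within $I'$ move nothing. ∎

**Lemma 9.** *For a sufficiently large $\mu=O(1)$, condition (6) always holds.*

*Proof.* We show by induction on time that every job of level $i$ that is still running after an update has delay at most $B_i/10$. If this holds after the previous update, then (6) holds during the current one. So everything proved above applies.

Let a job of level $i$ still be running, with delay $A$. In each update counted in $A$, the job was eligible throughout stage (C). So that stage spent its whole budget on jobs of level at most $i$. These jobs have therefore moved volume at least $\mu A$ in stage (C) since our job started.

We bound this volume from above. Our job contributes $O(B_i)$. By (7), the updates left of $g_{i-1}$ in this period have volume at most $A$. By (5), each single level $j<i$ has $O(1+A/B_j)$ jobs and contributes $O(A+B_j)$. We use this bound for $j\le2$ and for $j\ge i-2$.

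For $3\le j\le i-3$, split the period at the incidents of the orders $j-2,\dots,j+1$ and apply Lemma 8. With $n_j$ the number of incidents of order $j$ in the period, level $j$ contributes
$$O\big(B_j(1+n_{j-2}+n_{j-1}+n_j+n_{j+1})\big).$$
By Lemma 7 with $k=i-1$, these terms sum to $O(A+B_i)$.

So $\mu A\le c_0(A+B_i)$ for a constant $c_0$ independent of $\mu$ and $i$. The choice $\mu=11c_0$ gives $A\le B_i/10$. ∎

*Proof of Proposition 4.* The migration factor is $O(1)$, and all operations take polynomial time. By Lemma 9, (1) and (2) always hold. We have $S\le(1+3\epsilon)\sum_i s_i+C$, where the sum runs over the nonempty zones.

By (1), a nonempty zone $Z_i$ with $i\ge1$ has $B_i\le2v(X)$, and every zone has $v(Z_i)^2/B_{i+1}\le13v(Z_i)$. Summing Lemma 6 gives the first bound.

Suppose that $KB_i\le v(X)\le B_{i+1}/K$. The zones above $i$ are empty. The zones below $i$ have volume at most $13B_i$ and contribute at most $CDB_i$. Both $B_i$ and $v(Z_i)^2/B_{i+1}$ are at most $v(X)/K\le\epsilon\operatorname{load}(X)$. So Lemma 6 for $Z_i$ gives the second bound. ∎

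## 4 Large Vectors

To apply Theorem 3, we need algorithms for items of volume at least $\delta$. A bin holds at most $k=d/\delta$ of them.

Both of our algorithms work in *rounds* and have a small parameter $\eta>0$. A round that starts with $n$ items lasts $s=\max\{1,\lfloor\eta n/k\rfloor\}\le\eta\,\mathrm{OPT}+1$ updates. At its start, we assign some of the items to fresh bins. After each update, we move up to $\lceil n/s\rceil\le2k/\eta+1$ of them there, so that all have moved or departed when the round ends. An arriving item gets its own bin. The worst-case migration factor is bounded, since all volumes lie in $[\delta,d]$.

Let $\mathrm{OPT}_r$ be the optimum at the start of round $r$. An update changes the optimum by at most $1$. Hence, for $j\ge1$,
$$\mathrm{OPT}_{r-j}\le(1-\eta)^{-j}(\mathrm{OPT}_r+j). \tag{8}$$
The same bound holds with $\mathrm{OPT}_r$ replaced by the optimum at any time in round $r-1$.

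**Lemma 10.** *For all $d$ and $\delta,\epsilon>0$, there is a $(2+\epsilon)$-competitive algorithm with bounded worst-case migration factor for dynamic instances with items of volume at least $\delta$.*

*Proof.* In each round, assign all items according to an optimal packing. Every nonempty bin was opened in the current or the previous round. Round $r$ opens at most $(1+\eta)\mathrm{OPT}_r+1$ bins. Apply (8) with a small $\eta$. ∎

Lemma 10 and Theorem 3, with $D$ close to $2$, prove Theorem 1(a).

In polynomial time we avoid the factor $2$ by replacing only a small part of the packing in each round.

**Lemma 11.** *For fixed $d\ge3$ and $\delta>0$, there is a polynomial-time algorithm with bounded worst-case migration factor and ratio $\ln d+\ln\ln d+C$ for dynamic instances with items of volume at least $\delta$.*

*Proof.* Let $h=\lceil\ln d+\ln\ln d\rceil+2$ and $\eta=1/(2h^2)$. Choose a rational $\rho\in[(1-1/h)e,e]$ and put $a=(1-1/h)\rho$. Then $a>1$ and $a^h\ge e^h/16$. Each item $x$ has an *age*, initially $0$, and the *weight* $v(x)a^{\operatorname{age}(x)}$.

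At the start of round $r$, repeatedly select a heaviest set of unselected items that fits into one bin. Such a set has at most $k$ items and is found by enumeration. Stop when at most a $1/\rho$ fraction of the weight is unselected. Each selection takes at least a $1/\mathrm{OPT}_r$ fraction of the remaining weight, so at most $\mathrm{OPT}_r$ sets are selected.

Assign these sets to fresh bins and set the ages of their items to $0$. Increase all other ages by $1$. Then assign the set $H_r$ of items of age at least $h$ to fresh bins by First Fit. This takes at most $2v(H_r)+1$ bins.

Let $W_r$ be the total weight after these changes. The items that arrived in the last round and the selected items each account for at most $d\,\mathrm{OPT}_r$. So $W_r\le(1-1/h)W_{r-1}+2d\,\mathrm{OPT}_r$. By (8),
$$W_r\le2d\sum_{j\ge0}\Big(1-\frac1{2h}\Big)^j(\mathrm{OPT}_r+j)=4hd\,\mathrm{OPT}_r+O(1),$$
where the additive constants depend on $d$. Thus $v(H_r)\le16e^{-h}W_r\le C\,\mathrm{OPT}_r+O(1)$.

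Every nonempty bin is a selected bin or an arrival bin of the last $h+1$ rounds, or a First Fit bin of the last two rounds. By (8), there are at most $(h+C)\mathrm{OPT}+O(1)$ of them. ∎

Since $De^{1/D}\le D+2$, Lemma 11 and Theorem 3 prove Theorem 2.

## 5 The Lower Bound

The adversary exploits both obstacles from the introduction. It first catches the algorithm between two packings of large items, when almost twice the necessary number of bins is in use. It then sends ever smaller items that fit into almost none of these bins.

### 5.1 Blocking Twice the Optimum

Given maps $\ell_1,\dots,\ell_m$ from a set of *points* to $[n]=\{1,\dots,n\}$, we call the $n$ fibres of $\ell_i$ the *lines of direction $i$*.

**Lemma 12.** *For all $m\ge2$ and $\alpha\in(0,1)$ there is a $k$ such that, for all large $n$, there are disjoint point sets $X_1,X_2$ and maps $\ell_1,\dots,\ell_m\colon X_1\cup X_2\to[n]$ with the following properties.*

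1. *Every line has at most $4k$ points.*
2. *Two points share at most one line, and every set of pairwise collinear points lies on one line.*
3. *For all $S_1,\dots,S_m\subseteq[n]$ of size at least $\alpha n$, each of $X_1$ and $X_2$ has more than $4n$ points $x$ with $\ell_i(x)\in S_i$ for all $i$.*

*Proof.* Take $k\ge16m/\alpha^m$ large. Start with $kn$ points in each set, and choose all labels independently and uniformly. Each count in (3.) has mean at least $16mn$. By the Chernoff bound, it is below $8mn$ with probability at most $e^{-2mn}$. There are at most $2^{mn+1}$ counts, so all are at least $8mn$ with probability tending to $1$.

The expected number of points on lines with more than $4k$ points is at most $2kmn\,e^{-2k/3}\le n/4$. The expected number of pairs that share two lines is bounded independently of $n$. So is the expected number of triangles whose sides have three different directions. With probability at least $1/2$, these three defects involve at most $n$ points, which we delete.

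A triangle with two sides of equal direction lies on a line. So now every triangle lies on a line, and since a pair determines its line, so does every set of pairwise collinear points. ∎

**Lemma 13.** *For every $D\in(1,2)$ there is a $d_0$ with the following property. Consider any algorithm in dimension at least $d_0$ with bounded worst-case migration factor and ratio below $4$. For all large $n$ there are a sequence of arrivals that uses only the first $d_0$ coordinates, and a set $J$ of these coordinates, such that:*

- *the items fit into $n$ bins that are filled to at most $3/4$ in every coordinate of $J$;*
- *the algorithm has at least $Dn$ bins that are each completely full in some coordinate of $J$.*

*Proof.* Apply Lemma 12 with $\alpha=(2-D)/4$ and $m\ge1+4/\alpha$. Join two points by an edge if they are collinear. This graph has degree at most $4km$.

**Encoding.** Colour the points with a bounded number of colours so that points at distance at most $2$ differ. The *sort* of a point consists of its colour and the set of pairs (colour of a neighbour, direction of the edge to it). All sorts come from a fixed finite set that is independent of $n$. Points of equal sort are not adjacent. The edges between two given sorts form a matching and all have the same direction.

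We use one coordinate $(a,b)$ for each ordered pair of distinct sorts, which defines $d_0$. If there are edges between $a$ and $b$, the coordinate is given their direction.

For each point $x$ and each sort $b$ other than its own, choose a rational $\xi(x,b)\in(0,1/4)$. These numbers are all distinct, except that $\xi(x,b)=\xi(y,a)$ for each edge between a point $x$ of sort $a$ and a point $y$ of sort $b$. A point $x$ of sort $a$ becomes the item with entries
$$\tfrac12+\xi(x,b)\ \text{ in }(a,b),\qquad \tfrac12-\xi(x,b)\ \text{ in }(b,a)\qquad(b\ne a),$$
and $0$ elsewhere.

Two items of equal sort do not fit together. Two items of sorts $a\ne b$ fit together exactly if they are adjacent, and then they fill the coordinate $(a,b)$ completely. A set of items of distinct sorts has at most two nonzero entries in each coordinate. So the feasible bins are exactly the subsets of lines. Moreover, a line of direction $j$ has at most one nonzero entry in each coordinate that does not have direction $j$.

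To *spoil an item for direction $i$*, raise its nonzero entries in the coordinates of direction $i$ to $3/4$. It can then no longer share a bin with a neighbour of direction $i$. Lines of a direction $j\ne i$ remain feasible, and they are filled to at most $3/4$ in all coordinates that do not have direction $j$.

**The adversary.** The optimum will stay at most $n$, so the algorithm uses at most $4n$ bins. Call a bin *shared* if it holds at least two items. It then lies on a unique line, whose direction we assign to it. Call a direction *heavy* if more than $(1-\alpha)n$ of its lines contain a shared bin.

First insert $X_1$. From then on, some direction is heavy at all times. Otherwise, let $S_j$ be the set of lines of direction $j$ without a shared bin. Lemma 12 then gives more than $4n$ items that are alone in their bins.

Let $i$ be a heavy direction after the insertion of $X_1$. Insert the items of $X_2$ one by one, spoiled for $i$. Once all of them are inserted, a direction other than $i$ is heavy, by the same argument for $X_2$ with $S_i=[n]$. Stop at the first moment, from the completion of $X_1$ on, at which a direction other than $i$ is heavy.

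Direction $i$ is heavy at this moment or was heavy one update earlier. The volumes of our items differ by a factor of at most $3$, so an update moves at most $3\mu$ items, where $\mu$ is the migration factor. Hence there are at least $(2-2\alpha)n-3\mu$ shared bins.

Some direction $j\ne i$ has at most $4n/(m-1)\le\alpha n$ shared bins. Let $J$ consist of those of the $d_0$ coordinates that do not have direction $j$. The lines of direction $j$ give the required packing. Every shared bin of another direction is full in a coordinate of $J$. For large $n$ there are at least $(2-4\alpha)n=Dn$ such bins. ∎

### 5.2 Adding Small Vectors

*Proof of Theorem 1(b).* Let $1\le c<2\sqrt e$. Choose $D\in(1,2)$, $c'>c$ and a rational $q>1$ such that
$$\rho:=c'q<De^{1/D}.$$
Let $h$ be a large integer that depends only on these numbers. We use the $d_0$ coordinates of Lemma 13 and one more coordinate for each set $A\subseteq\{0,\dots,h\}$. Suppose that there is a $c$-competitive algorithm with bounded worst-case migration factor in this dimension.

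Take a large $n$ for which $V_t=q^tn$ is an integer for $t=0,\dots,h$. Play the sequence from Lemma 13, followed by *stages* $t=0,\dots,h$. Define a vector $w_t$ as follows.

- In each coordinate of $J$, its entry is $n/(4(h+1))$.
- In each coordinate $A$ with $t\in A$, its entry is $V_t-V_{t'}$, where $t'$ is the predecessor of $t$ in $A$. If there is no predecessor, the entry is $V_t$.
- All other entries are $0$.

Stage $t$ consists of $N_t$ copies of $w_t/N_t$. Here $N_t$ is a common multiple of $V_0,\dots,V_h$, so large that one copy cannot pay for moving any item from before the stage.

The items of the stages $0,\dots,t$ can be spread evenly over $V_t$ bins. This fills each coordinate $A$ to at most $1$ and each coordinate of $J$ to at most $1/4$. The packing from Lemma 13 fits on top. So after stage $t$ we have $\mathrm{OPT}\le V_t$, and the algorithm uses at most $c'V_t$ bins. At least $Dn$ of these are full in a coordinate of $J$ and never receive an item of any stage.

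**One bin.** Let $f_b(t)$ be the fraction of stage $t$ that lies in bin $b$ at the end of that stage. It does not change later. Put
$$g_b(t)=\max_{s\ge t}f_b(s),\qquad g_b(h+1)=0,\qquad z_b(t)=g_b(t)-g_b(t+1)\ge0 .$$
On the set $A=\{t:z_b(t)>0\}$ we have $f_b=g_b>0$. Summation by parts turns the capacity constraint of $b$ in coordinate $A$ into
$$\sum_tV_t\,z_b(t)\le1. \tag{9}$$

**All bins.** Let $u_t=\sum_b\sum_{s<t}z_b(s)$ for $0\le t\le h+1$. Let $F$ be the convex piecewise linear function on $[0,u_{h+1}]$ with $F(0)=Dn$ and slope $V_t$ on $[u_t,u_{t+1}]$. We write $F'$ for its right derivative. Think of $z_b(s)$ as mass with unit cost $V_s$. Then $F(u)-Dn$ is the cost of the cheapest $u$ units of mass.

For $t\le h$, let $\mathcal B_t$ be the set of bins that hold an item of the stages $0,\dots,t$. Every other bin has $z_b(s)=0$ for $s\le t$. So the bins of $\mathcal B_t$ have total mass
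$$u_t+\sum_{b\in\mathcal B_t}g_b(t)\ge u_t+1 .$$
In particular $u_{h+1}\ge u_h+1$. By (9), this mass costs at most $|\mathcal B_t|$. Hence $F(u_t+1)\le Dn+|\mathcal B_t|\le c'V_t$. Apply this with $t=0$, and with $t+1$ when $u\in[u_t,u_{t+1})$. We obtain
$$F(1)\le\rho n,\qquad F(u+1)\le\rho F'(u)\quad\text{for }0\le u<u_h. \tag{10}$$

**The contradiction.** By convexity and (10), we have $F'(0)\le\rho n$ and
$$F'(u+\tfrac12)\le2F(u+1)\le2\rho F'(u)\qquad\text{for } u<u_h .$$
At the point $\lceil2u_h\rceil/2$ the slope is $V_h$, so $q^h\le\rho(2\rho)^{\lceil2u_h\rceil}$. Thus $u_h$ tends to infinity with $h$, uniformly in $n$ and in the algorithm.

For integers $0\le r\le u_h-1$, let
$$\lambda_r=\inf\{F'(u)/F(u):0\le u<u_h-r\}.$$
By (10), $\lambda_0\ge1/\rho$. For $u<u_h-r-1$ we have $F(u+1)\ge e^{\lambda_r}F(u)$, and so $\lambda_{r+1}\ge e^{\lambda_r}/\rho$. Also $Dn\,e^{\lambda_r}\le F(1)\le\rho n$, which gives $\lambda_r<1/D<1$.

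The function $e^\lambda/\lambda$ decreases on $(0,1]$. Therefore
$$\lambda_{r+1}\ge\frac{De^{1/D}}{\rho}\,\lambda_r .$$
The factor is a constant greater than $1$. For sufficiently large $h$, this contradicts $\lambda_r<1$. ∎
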